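# A Short Proof of Global Convergence for the Trust-Region Gauss-Newton Method with a Two-Parameter Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Böckmann's global convergence theorem for a trust-region Gauss-Newton method with approximate residual and Jacobian. The hypotheses are the original ones: a compact level set, Lipschitz bounds, a consistent Jacobian approximation and monotonicity in the regularization parameter. When the approximation parameters tend to zero, a single induction bounds the current gradient by a multiple of the current radius, up to an arbitrarily small constant. This replaces the usual subsequence argument and settles both non-terminating cases. The assertion that every endless inner cycle occurs at a stationary point requires a zero tolerance and at least two trial steps per model. Examples show that neither condition can be dropped.

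**Key words:** nonlinear least squares, trust-region Gauss-Newton method, inexact gradients, trust-region radius, global convergence

**AMS Subject Classifications:** 65K05, 65H10, 90C30

## 1 Introduction

Many curve fitting problems ask for the minimum of $\|z(x)-\Phi(x)a\|$ over linear parameters $a$ and nonlinear parameters $x$. Golub and Pereyra [7] showed how to eliminate $a$. Böckmann [1] regularized this elimination, which gives the residual

$$F(x,\varepsilon)=\big(I-\Phi(x)(\varepsilon I+\Phi(x)^T\Phi(x))^{-1}\Phi(x)^T\big)z(x),\qquad \varepsilon>0, \tag{1}$$

and replaced its Jacobian by a difference approximation with step $h$. Her main result, Theorem 4.1 of [1], is the global convergence of a trust-region Gauss-Newton method with the two parameters $\varepsilon$ and $h$. It is stated for a general function $F$, and we prove it in the same generality.

The customary proof of such a theorem has two stages, cf. Conn, Gould, Toint [4] or Nocedal, Wright [9]. First one shows that the gradients are not bounded away from zero. Then an argument of Thomas [14], cf. also Sorensen [13], follows the iterates between pairs of indices with a large and a small gradient, and shows that the whole sequence of gradients tends to zero. Moré [8] and Carter [2] extended the theory to inexact gradients. The proof in [1] uses the argument of Thomas, preceded by a separate treatment of the inner cycles. It also needs the first stage, which is not carried out there, for the bound $\|b^{l_j+1}\|\le\xi/2$ in its formula (46).

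The recent analysis of Rieussec and Bastin [11] retains both stages. It rests on a lower bound for the radius in terms of the *smallest gradient met so far*, cf. Cartis, Gould, Toint [3]. A shorter route is known when the algorithm is changed so that the radius is by definition a multiple of the current gradient norm, cf. Fan, Yuan [6] and Curtis, Lubberts, Robinson [5]. For that rule, with exact gradients and a bounded multiplier, Rieussec and Bastin [12, Corollary 3.3] obtain the full limit directly. This is the work closest to ours.

We show that the ordinary radius update already ties the radius to the *current* gradient, so that the algorithm need not be changed. This is Lemma 4.3, which to our knowledge is new. The remaining lemmas are standard in kind and are proved here in full. No result of [1] is used.

The statement in [1] needs two clarifications. An arbitrary endless cycle yields a stationary point only under the conditions $\mathrm{tol}=0$ and $j_{\max}\ge2$, which are not stated there. Moreover, the hypothesis $h^k\to0$ must refer to the values chosen at the start of each iteration. Section 5 shows that the theorem is false otherwise.

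## 2 The Method of Bounding the Gradient by the Radius

Let us outline the idea for exact data. Let $g$ be the gradient norm and $\Delta$ the radius. One step raises $g$ by at most $L\Delta$, where $L$ is a Lipschitz constant, and multiplies $\Delta$ by at least $\gamma_1<1$. If $g/\Delta$ exceeds a certain constant $K$, the step is very successful and $\Delta$ is multiplied by $\gamma_2>1$. The quotient $u=g/\Delta$ and its next value $u^+$ therefore satisfy

$$u^+\le\max\Big(\frac{K+L}{\gamma_1},\ \frac{u+L}{\gamma_2}\Big). \tag{2}$$

Since $\gamma_2>1$, the quotient remains bounded. Each successful step then lowers the objective by a fixed multiple of $g^2$, and so $g\to0$.

For approximate data we apply the same reasoning to $g-\delta$, where $\delta>0$ is arbitrary and absorbs the errors. The method uses the Lipschitz continuity of the gradient and the strict inequality $\gamma_2>1$. Both are available in [1], although the two-stage argument can work with less.

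## 3 Preliminaries

All norms are Euclidean or spectral. Let $D_x\subset R^n$ be open, $x^0\in D_x$, $\bar\varepsilon\ge0$ and $F:D_x\times[0,\bar\varepsilon]\to R^m$. We write $DF$ for the Jacobian with respect to $x$ and put

$$f:=\tfrac12\|F\|^2,\qquad df:=DF^TF,$$

$$W_0:=\{x\in D_x:\ f(x,\varepsilon)\le f(x^0,\bar\varepsilon)\text{ for some }\varepsilon\in[0,\bar\varepsilon]\}. \tag{3}$$

The number $\bar\varepsilon$ is the initial parameter $\varepsilon_o$ of [1].

**Assumption 3.1** *The set $W_0$ is compact, $D_0:=\operatorname{conv}W_0\subset D_x$, and $F$ is differentiable with respect to $x$ on $D_x$. There are positive constants $M_1,L_0,L_1,L_2$ such that for $x,y\in D_0$ and $\varepsilon\in[0,\bar\varepsilon]$*

$$\|DF(x,\varepsilon)\|\le M_1,\qquad \|DF(x,\varepsilon)-DF(y,\varepsilon)\|\le L_2\|x-y\|,$$

$$\|F(x,\varepsilon)-F(x,0)\|\le L_0\varepsilon,\qquad \|DF(x,\varepsilon)-DF(x,0)\|\le L_1\varepsilon .$$

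**Definition 3.1** *Let $D_h\subset R^n$ have $0$ as an accumulation point, and let $C,r>0$. A matrix function $A$ on $W_0\times[0,\bar\varepsilon]\times D_h$ is a $(C,r)$-approximation of $DF$ if*

$$\|A(x,\varepsilon,h)-DF(x,\varepsilon)\|\le C\|h\|\qquad\text{whenever }\|h\|\le r .$$

**Definition 3.2** *The function $f$ is parameter monotone if $f(x,\cdot)$ is nondecreasing for each $x\in D_0$.*

Throughout Sections 3 and 4, Assumption 3.1 holds, $A$ is a $(C,r)$-approximation and $f$ is parameter monotone. The approximate gradient is

$$b:=A(x,\varepsilon,h)^TF(x,\varepsilon).$$

We call a pair $(x,\varepsilon)\in D_x\times[0,\bar\varepsilon]$ *admissible* if $f(x,\varepsilon)\le f(x^0,\bar\varepsilon)$. In that case $x\in W_0$, and the pair remains admissible when $\varepsilon$ is lowered.

**Lemma 3.1** *There is an $L>0$ such that for all admissible $(x,\varepsilon)$, all $y\in D_0$ and all $h\in D_h$ with $\|h\|\le r$*

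$$\|df(y,\varepsilon)-df(x,\varepsilon)\|\le L\|y-x\|, \tag{4}$$

$$\|df(x,\varepsilon)-df(x,0)\|\le L\varepsilon, \tag{5}$$

$$\|b-df(x,\varepsilon)\|\le L\|h\|,\qquad \|A(x,\varepsilon,h)\|^2\le L. \tag{6}$$

**Proof:** The vector $v:=F(x,\varepsilon)$ has norm at most $B:=\|F(x^0,\bar\varepsilon)\|$. Since $D_0$ is convex, $\|F(y,\varepsilon)-v\|\le M_1\|y-x\|$. With $Q:=DF(x,\varepsilon)$, the inequality

$$\|P^Tw-Q^Tv\|\le\|P\|\,\|w-v\|+\|P-Q\|\,B$$

gives (4), (5) and the first part of (6) with the constants $M_1^2+L_2B$, $M_1L_0+L_1B$ and $CB$. Also $\|A\|^2\le(M_1+Cr)^2$. Take for $L$ the largest of these four numbers. □

## 4 Algorithm: Statement and Convergence

Let $(x,\varepsilon)$ be admissible, $h\in D_h$, $\Delta>0$ and $b\ne0$. Write $F=F(x,\varepsilon)$ and $A=A(x,\varepsilon,h)$. The minimizers of $\|F+As\|$ on $\|s\|\le\Delta$ form a nonempty compact convex set. The *trial step* $s$ is its element of least norm. We put

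$$\mathrm{pred}:=\tfrac12\|F\|^2-\tfrac12\|F+As\|^2=-b^Ts-\tfrac12\|As\|^2, \tag{7}$$

$$\mathrm{ared}:=f(x,\varepsilon)-f(x+s,\varepsilon),\qquad \rho:=\mathrm{ared}/\mathrm{pred}.$$

If $x+s\notin D_x$, a possibility not discussed in [1], we set $\rho:=-\infty$, so that the step is rejected. We fix $0<\eta_1<\eta_2<1$ and define

$$K:=2L/(1-\eta_2)\ \ge L .$$

The first lemma is the estimate of Powell [10].

**Lemma 4.1** *The trial step satisfies*

$$-b^Ts\ \ge\ \mathrm{pred}\ \ge\ \tfrac12\|b\|\min\big(\Delta,\|b\|/\|A\|^2\big)>0. \tag{8}$$

**Proof:** The first inequality follows from (7). Let $t$ be the minimum in (8). Comparing $s$ with the feasible step $-tb/\|b\|$, we obtain $\mathrm{pred}\ge t\|b\|-\frac12t^2\|A\|^2\ge\frac12t\|b\|$. □

The second lemma is a version of the classical fact that small radii give very successful steps, cf. [4, Theorem 6.4.2]. Since the Lipschitz bounds hold only on $D_0$, we include the usual continuation argument which keeps the step inside the level set.

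**Lemma 4.2** *If $\|h\|\le r$ and $\|b\|>K(\Delta+\|h\|)$, then $\rho>\eta_2$.*

**Proof:** We have $\|b\|>L\Delta\ge\|A\|^2\Delta$. Hence (8) gives

$$(1-\eta_2)\,\mathrm{pred}\ge\tfrac12(1-\eta_2)\|b\|\Delta>L(\Delta+\|h\|)\Delta .$$

Put $\varphi(t):=f(x+ts,\varepsilon)$. For every $t\in[0,1]$ with $x+ts\in W_0$, it follows from (4), (6) and (8) that

$$\varphi'(t)=df(x+ts,\varepsilon)^Ts\le b^Ts+L(\Delta+\|h\|)\Delta<-\eta_2\,\mathrm{pred}. \tag{9}$$

As $W_0$ is closed, there is a largest $\tau\in[0,1]$ such that the segment from $x$ to $x+\tau s$ lies in $W_0$. By (9), $\varphi(\tau)\le\varphi(0)$ and $\varphi'(\tau)<0$. Since $D_x$ is open, all $t$ slightly larger than $\tau$ satisfy $\varphi(t)<\varphi(0)$, and thus $x+ts\in W_0$. This forces $\tau=1$. The mean value theorem and (9) now give $\mathrm{ared}>\eta_2\,\mathrm{pred}$. □

We restate the algorithm of [1].

**Algorithm 4.1**

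- **step 0** Fix $\Delta_0>0$, $\mathrm{tol}\ge0$, an integer $j_{\max}\ge1$, $\beta_1,\beta_2\in(0,1)$ and $0<\gamma_1<1<\gamma_2$. Put $k:=0$ and $\varepsilon_{-1}:=\bar\varepsilon$.
- **step 1** Pick $\varepsilon_k\in[0,\varepsilon_{k-1}]$ and $h^k\in D_h\setminus\{0\}$.
- **step 2** Stop if $F(x^k,\varepsilon_k)=0$. Otherwise form $A_k:=A(x^k,\varepsilon_k,h^k)$ and $b^k:=A_k^TF(x^k,\varepsilon_k)$, and put $j:=0$.
- **step 3** If $\|b^k\|>\mathrm{tol}$, go to step 5.
- **step 4** Replace $\varepsilon_k$ by a number in $[0,\beta_2\varepsilon_k]$, and $h^k$ by a nonzero vector in $D_h$ of norm at most $\beta_1\|h^k\|$. Go to step 2.
- **step 5** Find the trial step $s^k$ for the radius $\Delta_k$, and put $j:=j+1$.
- **step 6** Evaluate its ratio $\rho_k$.
- **step 7**
  - If $\rho_k<\eta_1$ and $j<j_{\max}$, put $\Delta_k:=\gamma_1\Delta_k$ and go to step 5.
  - If $\rho_k<\eta_1$ and $j=j_{\max}$, go to step 4.
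  - If $\rho_k\ge\eta_1$, put $x^{k+1}:=x^k+s^k$. Put $\Delta_{k+1}:=\gamma_2\Delta_k$ if $\rho_k>\eta_2$, and $\Delta_{k+1}:=\Delta_k$ otherwise. Increase $k$ by one and go to step 1.

One execution of steps 5–7 is called a *trial*. It is *successful* if $\rho_k\ge\eta_1$, and we write $\mathrm{pred}_k$ for the predicted reduction in the successful trial of iteration $k$.

The algorithm changes the pair $(x,\varepsilon)$ in two ways only. Lowering $\varepsilon$ does not increase $f$, and a successful trial decreases $f$ by at least $\eta_1\mathrm{pred}_k>0$. By induction all pairs $(x^k,\varepsilon_k)$ are admissible, and

$$f(x^{k+1},\varepsilon_{k+1})\le f(x^k,\varepsilon_k)-\eta_1\,\mathrm{pred}_k \tag{10}$$

for any of the values that $\varepsilon_k$ and $\varepsilon_{k+1}$ take during their iterations.

We come to the main step.

**Lemma 4.3** *Let $\delta>0$, and suppose that $\|h\|\le r$ and $2K(\varepsilon+\|h\|)\le\delta$ in all trials from a certain one on. Then there is a $\kappa>0$ such that in all these trials*

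$$\|df(x,0)\|\le\delta+\kappa\Delta . \tag{11}$$

**Proof:** Choose

$$\kappa\ge\max\Big(\frac{K+L}{\gamma_1},\ \frac{L}{\gamma_2-1}\Big)$$

so large that (11) holds in the first of these trials. Suppose that (11) holds in some trial, and put $g:=\|df(x,0)\|$. Let $g^+$ and $\Delta^+$ be the values in the next trial. Only step 7 changes $x$ and $\Delta$, so $\Delta^+\ge\gamma_1\Delta$. By (4) for the admissible pair $(x,0)$, we also have $g^+\le g+L\Delta$.

*Case 1:* $g\le\delta+K\Delta$. Then

$$g^+\le\delta+(K+L)\Delta\le\delta+\kappa\gamma_1\Delta\le\delta+\kappa\Delta^+ .$$

*Case 2:* $g>\delta+K\Delta$. By (5) and (6), $\|b\|\ge g-L(\varepsilon+\|h\|)>K(\Delta+\|h\|)$. Lemma 4.2 shows that $\Delta^+=\gamma_2\Delta$, and (11) gives

$$g^+\le\delta+(\kappa+L)\Delta\le\delta+\kappa\gamma_2\Delta=\delta+\kappa\Delta^+ .\qquad\square$$

**Theorem 4.1** *Let Assumption 3.1 hold, let $A$ be a $(C,r)$-approximation of $DF$, and let $f$ be parameter monotone. Then every step of Algorithm 4.1 can be carried out, the sequence $\{f(x^k,\varepsilon_k)\}$ is strictly decreasing, and exactly one of the following cases occurs.*

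i) *The algorithm stops in some iteration $N$. Then $F(x^N,\varepsilon_N)=F(x^N,0)=0$.*

ii) *Some iteration $M$ is an endless cycle, in which $\varepsilon_M$ and $\|h^M\|$ tend to zero. If $\Delta_M$ is decreased infinitely often, then $df(x^M,0)=0$. If $j_{\max}\ge2$, then $\|df(x^M,0)\|\le\mathrm{tol}$ in any event. In particular, for $j_{\max}\ge2$ and $\mathrm{tol}=0$ the point $x^M$ is always stationary.*

iii) *There are infinitely many iterations. If the parameters $\varepsilon_k$ and $h^k$ picked in step 1 tend to zero, then*

$$\lim_{k\to\infty}b^k=\lim_{k\to\infty}df(x^k,\varepsilon_k)=\lim_{k\to\infty}df(x^k,0)=0. \tag{12}$$

**Proof:** All iterates lie in $W_0$. The choices in steps 1 and 4 are possible because $0$ is an accumulation point of $D_h$, and $\rho_k$ is defined by (8). Strict decrease follows from (10). Either the algorithm stops, or it runs forever with $k$ bounded, or $k\to\infty$. These are the three cases.

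*Case i):* Parameter monotonicity gives $0\le f(x^N,0)\le f(x^N,\varepsilon_N)=0$.

*Case ii):* No trial of iteration $M$ is successful, so step 4 recurs after at most $j_{\max}$ trials. Hence $\varepsilon_M,\|h^M\|\to0$.

If $\Delta_M$ is decreased infinitely often, it tends to zero. Then (11) gives $\|df(x^M,0)\|\le\delta$ for every $\delta>0$.

Otherwise let $j_{\max}\ge2$. Each passage from step 3 to step 5 leads to a decrease of $\Delta_M$, so there are only finitely many such passages. Thus eventually $\|b^M\|\le\mathrm{tol}$, while $b^M\to df(x^M,0)$ by (5) and (6).

*Case iii):* Step 4 only lowers $\varepsilon$ and $\|h\|$, so both tend to zero along the sequence of all trials. Fix $\delta>0$ and take $\kappa$ from Lemma 4.3. For large $k$, the successful trial of iteration $k$ satisfies, by (5), (6) and (11),

$$\|b^k\|\le2\delta+\kappa\Delta_k .$$

If also $\|b^k\|\ge3\delta$, then $\Delta_k\ge\delta/\kappa$, and (6) and (8) give

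$$\mathrm{pred}_k\ge\tfrac32\,\delta^2\min(1/\kappa,\,3/L).$$

By (10) and $f\ge0$, this can happen only finitely often. Since $\delta$ was arbitrary, $b^k\to0$ along the successful trials. Now (5) and (6) give $df(x^k,0)\to0$, and then all of (12), whichever values of $b^k$ and $\varepsilon_k$ from iteration $k$ are used. □

If $\varepsilon_k=0$ and $A=DF$ throughout, the terms containing $\varepsilon$ and $h$ drop out of the proofs, and (11) holds with $\delta=0$. Then (8) and (10) even yield $\sum_k\|df(x^k,0)\|^2<\infty$.

## 5 Choice of the Parameters

Three examples show that the conditions made explicit in Theorem 4.1 cannot be omitted. In each of them $n=m=1$, $D_x=D_h=R$, the function $F$ does not depend on $\varepsilon$, and the hypotheses on $F$, $A$ and $f$ hold.

**Example 1: positive tolerance.** Let $F=x$, $A=1$ and $x^0=\mathrm{tol}>0$. The algorithm repeats steps 2, 3 and 4 forever, although $df(x^0,0)=\mathrm{tol}\ne0$.

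**Example 2: one trial per model.** Let $F=\arctan x$, $A=DF$, $x^0=2$, $\Delta_0=6$, $\mathrm{tol}=0$ and $j_{\max}=1$. The trial point $2-5\arctan2\approx-3.54$ increases $f$ and is rejected. The radius is never decreased when $j_{\max}=1$, so the same trial is repeated forever at a non-stationary point.

**Example 3: $h^k\to0$ in the successful trials only.** Let $F=x$, $A=1-h$, $x^0=\Delta_0=1$, $\mathrm{tol}=0$, $j_{\max}=2$, $\gamma_1=\frac14$ and $\gamma_2=2$. In step 1 always pick $h^k=2$. Then $A=-1$, both trials increase $f$, and the radius is divided by $4$. In step 4 pick $h^k=2^{-k-1}\beta_1$. Now $0<A<1$, and as long as $0<\Delta\le x$ we have $s=-\Delta$ and $\rho\ge1$, so the radius is doubled. By induction the successful step of iteration $k$ has length $2^{-k-2}$, and $x^k=\frac12+2^{-k-1}$. Hence $df(x^k,0)\to\frac12$.

## References

[1] C. Böckmann. A modification of the trust-region Gauss-Newton method to solve separable nonlinear least squares problems, *Journal of Mathematical Systems, Estimation, and Control* **5**, no. 1 (1995), 1-16.

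[2] R.G. Carter. On the global convergence of trust region algorithms using inexact gradient information, *SIAM J. Numer. Anal.* **28** (1991), 251-265.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization.* Philadelphia: SIAM, 2022.

[4] A.R. Conn, N.I.M. Gould and Ph.L. Toint. *Trust-Region Methods.* Philadelphia: SIAM, 2000.

[5] F.E. Curtis, Z. Lubberts and D.P. Robinson. Concise complexity analyses for trust region methods, *Optimization Letters* **12** (2018), 1713-1724.

[6] J. Fan and Y. Yuan. A new trust region algorithm with trust region radius converging to zero, in *Proceedings of the 5th International Conference on Optimization: Techniques and Applications.* Hong Kong, 2001.

[7] G.H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, *SIAM J. Numer. Anal.* **10** (1973), 413-432.

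[8] J.J. Moré. Recent developments in algorithms and software for trust region methods, in *Mathematical Programming: The State of the Art* (A. Bachem, M. Grötschel and B. Korte, eds.) Berlin: Springer-Verlag, 1983.

[9] J. Nocedal and S.J. Wright. *Numerical Optimization*, 2nd ed. New York: Springer, 2006.

[10] M.J.D. Powell. A hybrid method for nonlinear equations, in *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, ed.) London: Gordon and Breach, 1970.

[11] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[12] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour, arXiv:2610.26137, 2026.

[13] D.C. Sorensen. Newton's method with a model trust region modification, *SIAM J. Numer. Anal.* **19** (1982), 409-426.

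[14] S.W. Thomas. Sequential estimation techniques for quasi-Newton algorithms, Ph.D. thesis, Cornell University, Report TR75-227, 1975.
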